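# Coherence graphs and minimal incoherent collections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda and Zaffalon showed that a finite collection of separately coherent conditional lower previsions on a product space is coherent, in Walley's sense, as soon as it is coherent within each superblock of its *coherence graph*. We give a short proof of this theorem from the definitions. The setting is theirs: the variables take values in arbitrary non-empty sets, and each lower prevision is defined on all the gambles that depend on its own variables. We show that a minimal incoherent subcollection is connected, and that each of its members has a variable to the left of the conditioning bar that also occurs in another member. These two properties confine it to one superblock. The same argument gives the corresponding theorem for weak coherence. It needs no joint model and no extension or envelope theorem.

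**Keywords.** Coherent lower previsions, strong and weak coherence, coherence graph, minimal incoherent collection.

## 1 Introduction

Imagine that a subject has assessed the separately coherent lower previsions

$$
\begin{gathered}
\underline P_1(X_1),\ \underline P_2(X_2|X_1),\ \underline P_3(X_1|X_2),\ \underline P_4(X_3),\\
\underline P_5(X_4|X_3),\ \underline P_6(X_4),\ \underline P_7(X_5|X_2,X_4),\ \underline P_8(X_6|X_5),
\end{gathered}
$$

and that together they turn out to be incoherent. To locate the fault, we take a minimal incoherent subcollection. What can it look like?

It should not contain $\underline P_8$. No other assessment mentions $X_6$, so whatever the other variables do, $X_6$ can take a value that protects the subject in the bets based on $\underline P_8$. Once $\underline P_8$ is gone, the same applies to $\underline P_7$ and $X_5$. The remaining assessments form two groups with no variable in common, and a minimal fault should not need both. So we expect to find it within $\{\underline P_1,\underline P_2,\underline P_3\}$ or within $\{\underline P_4,\underline P_5,\underline P_6\}$.

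These two groups are the *superblocks* of the coherence graph introduced by Miranda and Zaffalon [5]; see also the journal version [6]. Their main result [5, Theorem 3] says that coherence within the superblocks implies the coherence of the whole collection, whatever the cardinality of the spaces. The proof, as outlined in [5], passes to an auxiliary set of lower previsions, orders it totally by means of the graph, proves it coherent with the generalised Marginal Extension Theorem of Miranda and de Cooman [4], and transfers the conclusion back to the original collection. We know of no earlier proof by another route.

In this paper we show that the reasoning in the example is enough to prove the theorem in full, together with its analogue for weak coherence [5, Theorem 4]. The proof uses Walley's definitions, one elementary inequality, and the fact that an endless walk in a finite graph repeats a node.

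The ideas involved have familiar counterparts. Discarding $\underline P_8$ resembles the removal of *barren nodes* from influence diagrams [7] and credal networks [2]. Our lemma parallels the folklore fact that a minimally unsatisfiable set of clauses is connected and has no pure literal; the elimination of pure literals goes back to [1]. A related coherence result, for sets of desirable gambles on acyclic networks with finite spaces, is proved in [3, Proposition 3] by a separation argument.

We recall the notions of coherence in Section 2 and study their minimal failures in Section 3. Coherence graphs are defined in Section 4, and the theorem is proved in Section 5.

## 2 Coherent lower previsions

We work in the setting of [5]; the general theory is in [8]. Let $X_1,\dots,X_n$ be variables with values in arbitrary non-empty sets $\mathcal X_1,\dots,\mathcal X_n$. For $J\subseteq\{1,\dots,n\}$, put $\mathcal X_J:=\times_{r\in J}\mathcal X_r$, which is a singleton if $J=\emptyset$. The possibility space is $\mathcal X^n:=\mathcal X_{\{1,\dots,n\}}$, and $\pi_J:\mathcal X^n\to\mathcal X_J$ is the projection. A *gamble* is a bounded real function on $\mathcal X^n$.

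Throughout, we fix a *collection*

$$\{\underline P_1(X_{O_1}|X_{I_1}),\dots,\underline P_m(X_{O_m}|X_{I_m})\}.$$

Here $O_i\neq\emptyset$ and $I_i$ are disjoint subsets of $\{1,\dots,n\}$, and the pairs $(O_i,I_i)$ are distinct. We write

$$V_i:=O_i\cup I_i,\qquad V_N:=\bigcup_{i\in N}V_i\quad\text{for } N\subseteq\{1,\dots,m\}.$$

Let $\mathcal K^i$ be the set of gambles that depend only on the coordinates in $V_i$. The conditional lower prevision $\underline P_i(X_{O_i}|X_{I_i})$ consists of a real functional $\underline P_i(\cdot|u)$ on $\mathcal K^i$ for each $u\in\mathcal X_{I_i}$.

We assume that each member of the collection is *separately coherent*: for all $u\in\mathcal X_{I_i}$, $f,h\in\mathcal K^i$ and $\lambda>0$,

1. $\underline P_i(f|u)\ge\inf_{\pi_{I_i}^{-1}(u)}f$;
2. $\underline P_i(\lambda f|u)=\lambda\underline P_i(f|u)$;
3. $\underline P_i(f+h|u)\ge\underline P_i(f|u)+\underline P_i(h|u)$.

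The second condition gives $\underline P_i(0|u)=0$. Applying the third to $h=f+(h-f)$, and then the first to $h-f$, gives the standard inequality

$$\underline P_i(f|u)-\underline P_i(h|u)\le\sup_{\pi_{I_i}^{-1}(u)}(f-h).\tag{1}$$

For $f\in\mathcal K^i$, let $G_i(f|X_{I_i})$ be the gamble $x\mapsto f(x)-\underline P_i(f|\pi_{I_i}(x))$, and let $G_i(f|u)$ be its product with the indicator of $\pi_{I_i}^{-1}(u)$. Both belong to $\mathcal K^i$. The *support* $S_i(f)$ is the family of those events $\pi_{I_i}^{-1}(u)$ on which $f$ is not identically zero.

It is convenient to name the data over which Walley's conditions quantify.

**Definition 1.** A *test* on a non-empty set $M\subseteq\{1,\dots,m\}$ is a tuple $((f_i)_{i\in M},j,f_0,z)$ with $f_i\in\mathcal K^i$, $j\in M$, $f_0\in\mathcal K^j$ and $z\in\mathcal X_{I_j}$. Its *gains* and its families of *events* are

$$
\begin{aligned}
g_i&:=G_i(f_i|X_{I_i}), & \mathcal S_i&:=S_i(f_i)\qquad (i\ne j),\\
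g_j&:=G_j(f_j|X_{I_j})-G_j(f_0|z), & \mathcal S_j&:=S_j(f_j)\cup\{\pi_{I_j}^{-1}(z)\}.
\end{aligned}
$$

For $N\subseteq M$ we put $g_N:=\sum_{i\in N}g_i$ and $\mathcal S_N:=\bigcup_{i\in N}\mathcal S_i$.

Note that $g_N$, and membership of any event in $\mathcal S_N$, depend only on the coordinates in $V_N$.

**Definition 2.** The set $M$ is *coherent* if for every test on $M$ there is some $B\in\mathcal S_M$ such that $\sup_B g_M\ge0$. It is *weakly coherent* if $\sup_{\mathcal X^n}g_M\ge 0$ for every test on $M$.

These are Definitions 4 and 3 of [5], applied to the subcollection indexed by $M$. Both properties pass to non-empty subsets, because padding a test with zero gambles adds no gain and no event.

## 3 Minimal failures of weak and strong coherence

Call a non-empty set $M$ *minimal incoherent* if it is not coherent while all its non-empty proper subsets are.

**Lemma 1.** *If $M$ is minimal incoherent, then*

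*(a) $V_N\cap V_{M\setminus N}\neq\emptyset$ for every non-empty proper subset $N$ of $M$;*

*(b) $O_i\cap V_{M\setminus\{i\}}\ne\emptyset$ for every $i\in M$.*

*The same holds if $M$ is minimal among the non-empty sets that are not weakly coherent.*

*Proof.* Fix a test on $M$ such that

$$\sup_B g_M<0\quad\text{for all }B\in\mathcal S_M.\tag{2}$$

No $\mathcal S_i$ is empty. Otherwise $i\ne j$ and $f_i=0$, and deleting $f_i$ would show that $M\setminus\{i\}$ is not coherent.

Every non-empty proper subset $N$ of $M$ is coherent, and therefore

$$\sup_{B_N}g_N\ge0\quad\text{for some }B_N\in\mathcal S_N.\tag{3}$$

Indeed, if $j\in N$ we use the restriction of the test to $N$. If $j\notin N$, we pick $k\in N$ and an event $\pi_{I_k}^{-1}(z')\in\mathcal S_k$, and use the test $((f_i)_{i\in N},k,0,z')$. Its total gain is $g_N$ and its family of events is $\mathcal S_N$.

(a) Suppose that $V_N$ and $V_{M\setminus N}$ are disjoint. Given $x\in B_N$ and $y\in\mathcal X^n$, consider the point that agrees with $x$ on $V_N$ and with $y$ elsewhere. It lies in $B_N$, and $g_M$ takes there the value $g_N(x)+g_{M\setminus N}(y)$. Using (3) for both $N$ and $M\setminus N$, we get

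$$\sup_{B_N}g_M\ \ge\ \sup_{B_N}g_N+\sup_{\mathcal X^n}g_{M\setminus N}\ \ge\ 0,$$

which contradicts (2).

(b) Put $N:=M\setminus\{i\}$ and suppose that $O_i\cap V_N=\emptyset$. Let $B:=B_N$; if $N$ is empty, so that $g_N=0$, let $B$ be any event in $\mathcal S_i$. In both cases $B\in\mathcal S_M$, $\sup_B g_N\ge0$, and neither $B$ nor $g_N$ depends on the coordinates in $O_i$.

Fix $x\in B$, and let $u:=\pi_{I_i}(x)$ and $E:=\pi_{I_i}^{-1}(u)$. Put $h:=f_0$ if $i=j$ and $u=z$, and $h:=0$ otherwise. Then

$$g_i=(f_i-h)-\big[\underline P_i(f_i|u)-\underline P_i(h|u)\big]\quad\text{on }E,$$

so $\sup_E g_i\ge0$ by (1). Since $g_i\in\mathcal K^i$, each value that it takes on $E$ is taken at a point that agrees with $x$ outside $O_i$. Such a point lies in $B$, and $g_N$ equals $g_N(x)$ there. Hence

$$\sup_B g_M\ \ge\ g_N(x)+\sup_E g_i\ \ge\ g_N(x).$$

Taking the supremum over $x\in B$ gives $\sup_B g_M\ge0$, which contradicts (2).

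For weak coherence, fix a test with $\sup_{\mathcal X^n}g_M<0$. The tests used for (3), now with $z'$ arbitrary, give $\sup_{\mathcal X^n}g_N\ge0$ for every non-empty proper subset $N$. The proofs of (a) and (b) then apply with $B=B_N=\mathcal X^n$. $\square$

## 4 Coherence graphs

The notions in this section are those of [5, Section 5].

**Definition 3.** The *coherence graph* of the collection has *actual nodes* $X_1,\dots,X_n$ and *dummy nodes* $D_1,\dots,D_m$. Its arcs are $X_r\to D_i$ for $r\in I_i$, and $D_i\to X_r$ for $r\in O_i$. The *D-structure* of $D_i$ consists of $D_i$, its neighbours $X_r$ ($r\in V_i$), and the arcs joining $D_i$ to them.

A node is a *predecessor* of another if a directed path leads from the first to the second, and a *parent* if a single arc does.

**Definition 4.** A *source of contradiction* is an actual node that has at least two parents or lies on a directed cycle. Its *block* is the union of the D-structures of its dummy predecessors. Merging blocks that share an actual node, for as long as this is possible, produces the *superblocks*.

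Thus distinct superblocks have no node in common.

**Definition 5.** The *minimal partition* $\mathcal B$ of $\{1,\dots,m\}$ has one class for each superblock, consisting of the indices of its dummy nodes. Each remaining index forms a class by itself.

**Example 1.** For the collection in the Introduction, the sources of contradiction are $X_1$, $X_2$ and $X_4$. The first two have the same block, and it is disjoint from the block of $X_4$. We obtain $\mathcal B=\{\{1,2,3\},\{4,5,6\},\{7\},\{8\}\}$. $\blacklozenge$

## 5 Proving coherence through superblocks

We can now prove Theorems 3 and 4 of [5] together.

**Theorem 1 (Miranda and Zaffalon).** *Let $\{\underline P_1(X_{O_1}|X_{I_1}),\dots,\underline P_m(X_{O_m}|X_{I_m})\}$ be a collection of separately coherent conditional lower previsions with domains $\mathcal K^1,\dots,\mathcal K^m$, and let $\mathcal B$ be its minimal partition.*

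*(i) If every class of $\mathcal B$ is coherent, then the collection is coherent.*

*(ii) If every class of $\mathcal B$ is weakly coherent, then the collection is weakly coherent.*

*In both statements, only the classes that come from superblocks need to be checked.*

The idea is that property (b) of Lemma 1 places each member of a minimal incoherent set in some superblock, and property (a) forces it to be the same one for all of them.

*Proof.* Suppose that the collection is not coherent. Since it is finite, there is a minimal incoherent set $M$.

Let $i\in M$, and start a walk at $D_i$. By Lemma 1(b), there are $k\in M\setminus\{i\}$ and $r\in O_i\cap V_k$. Move to $X_r$. If $r\in O_k$, then $X_r$ has two parents, and we stop. Otherwise $r\in I_k$, and we move on to $D_k$ and repeat the step from there. If the walk never stops, its first repeated node closes a directed cycle, which contains an actual node because the two kinds of node alternate. In either case the walk reaches a source of contradiction. So the whole D-structure of $D_i$ lies in a block, and hence in a superblock.

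Take a superblock that contains some $D_i$ with $i\in M$, and let $N$ be the set of all indices in $M$ whose dummy nodes it contains. The variables indexed by $V_N$ lie in this superblock, and those indexed by $V_{M\setminus N}$ lie in other superblocks. Hence $V_N\cap V_{M\setminus N}=\emptyset$, and Lemma 1(a) gives $N=M$.

Thus $M$ is contained in the class of a superblock. That class is coherent, so $M$ is coherent too, a contradiction. This proves (i). Reading "weakly coherent" for "coherent" throughout proves (ii). $\square$

A coherence graph with no source of contradiction is said to be of *type A1*. It has no superblocks, so we recover the sufficiency parts of [5, Proposition 3 and Corollary 2].

**Corollary 1.** *A collection of separately coherent conditional lower previsions, as in Theorem 1, whose graph is of type A1 is coherent and weakly coherent.*

## 6 Discussion

The marginal extension approach establishes coherence by assembling the assessments, in a suitable order, into a global model. The proof above examines a single failed test. Minimality supplies the event $B_N$ on which to work, and it only remains to vary coordinates on which that event does not depend. This is why no auxiliary lower previsions and no ordering of the collection are needed.

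The same feature deals with infinite spaces. There a support may contain infinitely many events, and the suprema in (2) need not be bounded away from zero, so an estimate over their union would not be enough. Each contradiction in Lemma 1 is obtained inside one fixed event, and no supremum is assumed to be attained. Weak and strong coherence differ only in which event this is.

The decomposition theorem and the graphical notions are due to Miranda and Zaffalon, and our contribution is the proof. We have neither used nor reproved the further results of [5] on the characterisation of weak coherence, the optimality of $\mathcal B$ for weak coherence, the necessity of the A1 condition, and lower envelopes.
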